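# β-mixing of Censored Observations and the Bernoulli Property of the Lifetimes: A Sharp Rate Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary lifetimes with a continuous distribution function, right censored by an independent i.i.d. sequence. If the lifetimes are β-mixing, so are the censored observations. We ask what can be inferred in the other direction. Assume that censoring has positive probability and does not cut off the upper part of the lifetime distribution, and let $\omega\ge1$ be nondecreasing. We prove that the mixing rate $O(e^{-n\omega(n)})$ for the observations forces the lifetimes to be Bernoulli, that is, a stationary function of an i.i.d. sequence, if and only if $\sum 1/(n\omega(n))<\infty$. In particular, censoring can turn a non-Bernoulli sequence into one that is β-mixing at rate $n^{-n}$. The proof is divided into four lemmas.

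**Keywords:** Censored Data, β-mixing, Bernoulli Shift, Kolmogorov Property, Random Coding

## 1. Introduction

Consider a strictly stationary sequence $T=(T_t,\ t\in\mathbb Z)$ of lifetimes. For two random elements $X$ and $X'$, let $\beta(X,X')$ be the total variation distance between their joint law and the product of their laws. The sequence $T$ is β-mixing if

$$\beta_T(n)=\beta\big((T_t)_{t\le0},(T_t)_{t\ge n}\big)\to0 .$$

Under right censoring by an independent i.i.d. sequence $(C_t)$, one sees only

$$O_t=(Y_t,\delta_t),\qquad Y_t=\min(T_t,C_t),\qquad \delta_t=\mathbf 1_{\{T_t\le C_t\}} .$$

Mar, Diouf and Deme [7] study a recursive kernel density estimator in this model. Their abstract describes the *observations* as β-mixing, while their hypotheses require the *lifetimes* to be β-mixing at every polynomial rate. The second condition implies the first, since $\beta_O(n)\le\beta_T(n)$. The law of $O$ determines that of $T$ under the usual support condition, so one may expect some converse.

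We ask for a very weak one. Call a stationary sequence *Bernoulli* if it has the law of $\big(\Psi((\zeta_{t+s})_{s\in\mathbb Z})\big)_{t\in\mathbb Z}$ for a measurable $\Psi$ and an i.i.d. sequence $\zeta$. All β-mixing sequences and all linear processes with i.i.d. innovations are Bernoulli. *If the censored observations are β-mixing, must the lifetimes at least be Bernoulli?*

To our knowledge, this question has not been considered. The closest results are the following.

- Furstenberg [3] and Furstenberg, Peres and Weiss [4] showed that, under integrability conditions, a signal of zero entropy can be recovered from its sum with i.i.d. noise. This says nothing about the gap between completely positive entropy and the Bernoulli property, found by Ornstein [9] and illustrated by Kalikow [6].
- The spectral criteria in [5] show that additive noise can make a Gaussian sequence β-mixing. However, a Gaussian sequence with a spectral density is already Bernoulli.
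- Martin and Strittmatter proved that sufficiently fast α-mixing of a finite-valued sequence implies the Bernoulli property (see [1, Section 2.7]). Their hypothesis concerns the sequence itself, and not a degraded version of it.

We show that the answer is negative, even at superexponential rates, and we find the exact rate at which it becomes positive.

The counterexample is hierarchical, like that of [9]. It hides information from an observer who sees only some coordinates, by the methods of secret sharing [12] and wire-tap coding [11]. The use of a Gaussian perturbation and hypercontractivity to exclude a representation by independent variables follows an idea of Tsirelson [14].

## 2. Hypotheses and Main Results

Write $\bar G(t)=\mathbb P(C_0\ge t)$ and $\tau_F=\inf\{t:F(t)=1\}$. We use the following hypotheses.

**M₁.** $T$ is a strictly stationary sequence of positive variables with continuous distribution function $F$.

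**M₂.** The $C_t$ are i.i.d. with distribution function $G$, and are independent of $T$.

**C₁.** $\bar G(\tau)>0$ for every $\tau<\tau_F$.

**C₂.** $\mathbb P(\delta_0=0)>0$.

**H.** The function $\omega:[1,\infty)\to[1,\infty)$ is nondecreasing.

Hypotheses C₁ and C₂ involve only $F$ and $G$.

**Theorem 2.1.** *Fix a continuous $F$, a censoring sequence as in M₂, and a function $\omega$ as in H.*

*(i) Assume C₁ and $\sum_n 1/(n\omega(n))<\infty$. Every $T$ satisfying M₁ and $\beta_O(n)=O(e^{-n\omega(n)})$ is Bernoulli.*

*(ii) Assume C₂ and $\sum_n 1/(n\omega(n))=\infty$. There is a sequence $T$ satisfying M₁ which is not Bernoulli and for which*

$$\beta_O(n)\le 3e^{-n\omega(n)}\quad\text{for all large } n. \tag{1}$$

*(iii) Assume C₁. Every $T$ satisfying M₁ and $\beta_O(n)\to0$ has the Kolmogorov property: it has no nontrivial factor of zero entropy.*

Under C₁ and C₂, the rate $\exp(-n(\log n)^\gamma)$ therefore forces the Bernoulli property exactly when $\gamma>1$. The lifetimes in (ii) are not β-mixing at any rate, although their observations satisfy the rate condition of [7]. Part (iii) is a short consequence of Furstenberg's theorem, and shows what does survive at every rate.

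The proof uses the known facts collected in the next proposition, and four lemmas. For two laws on words of the same length, $\bar d$ denotes the least expected proportion of disagreements over all couplings.

**Proposition 2.1.**

*(a) [2, 10] A stationary β-mixing sequence is Bernoulli. If increasing finite partitions generate $\sigma(T_0)$ up to null sets, and each resulting finite-valued sequence is Bernoulli, then $T$ is Bernoulli.*

*(b) [13] Let $\mu_N$ be the law of $N$ consecutive terms of a finite-valued stationary ergodic sequence. The limit $\lim_{l}\bar d(\mu_{lN},\mu_N^{\otimes l})$ exists. If it tends to $0$ as $N\to\infty$, the sequence is Bernoulli.*

*(c) [3] A Bernoulli sequence is independent of every sequence of zero entropy with which it is jointly stationary.*

*(d) [8] Let $\zeta,\zeta''$ be independent i.i.d. standard Gaussian sequences, and let $\zeta'=\theta\zeta+\sqrt{1-\theta^2}\,\zeta''$ with $0<\theta<1$. For measurable $u$ with values in $[0,1]$,*

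$$\mathbb E[u(\zeta)u(\zeta')]\le(\mathbb Eu(\zeta))^{2/(1+\theta)} .$$

The first lemma serves for parts (i) and (iii).

**Lemma 2.1.** *Assume M₁, M₂ and C₁. Let $\tau<\tau_F$ and $c=\bar G(\tau)$. Take a finite Borel partition of $(0,\infty)$ having $[\tau,\infty)$ as a cell, and let $Q_t$ be the cell containing $T_t$. For finite sets $D_-\subset(-\infty,0]$ and $D_+\subset[n,\infty)$,*

$$\beta(Q_{D_-},Q_{D_+})\le c^{-|D_-|-|D_+|}\beta_O(n).$$

The other three lemmas concern the following construction, made under the assumptions of part (ii).

The construction has infinitely many stages. The symbols of stage $k$ are computed from those of stage $k+1$ and from random keys, over windows of many different lengths. Each length produces so few symbols that the keys can mask them. All lengths together produce far more bits than the keys contain, which makes the sequence rigid.

**Constants.** By C₂ there is $t_*$ with $G(t_*)>0$ and $F(t_*)<1$. For $k\ge1$ put

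$$\varepsilon_k=2^{-k-10},\qquad B_k=\varepsilon_k^{-5},\qquad \rho_k=e^{-8B_k}.$$

Choose $m\ge2$ with $(1-G(t_*))^m\le\rho_1$. Choose $r$ such that a binomial variable with parameters $r$ and $1-F(t_*)$ is less than $m$ with probability at most $1/8$. Then choose integers $8\le a_1<a_2<\cdots$ so large that $p_k=2^{-a_k}$ and $b_k=B_ka_k$ satisfy

$$rp_1\le\tfrac18,\qquad 2e^{-p_k/p_{k+1}}\le\rho_{k+1},\qquad p_{k+1}(2a_{k+1}+b_{k+1})\le p_ka_k. \tag{2}$$

**Scales.** Stage $k$ has a finite set $\mathcal J_k$ of *scales*, which are integers $i\ge3$ with $\omega(2^i)\le2^i$. The sets $\mathcal J_k$ are disjoint. For $i\in\mathcal J_k$, let $W_i$ be the least power of $2$ that is at least $2^i\omega(2^i)/(p_k\varepsilon_k)$. We define $\pi_i$, and impose a condition on $\mathcal J_k$, by

$$\pi_i=\frac{\varepsilon_k2^i}{256B_kW_i},\qquad 1-\varepsilon_k\le\sum_{i\in\mathcal J_k}\pi_i\le1. \tag{3}$$

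**Environment.** The environment $\mathcal E$ consists of independent variables $A_t$, $E^k_t$ and $V_t$, for $t\in\mathbb Z$ and $k\ge1$. The variables $A_t$ and $E_t^k$ take values in $\{0,1\}$ and have means $1-F(t_*)$ and $p_k$. The variable $V_t$ is uniform on $[0,1]$.

A site $t$ is a *$k$-point* if $E^k_t=1$. It is a *mark of scale $i$* if $V_t\le1/W_i$. Let $\Lambda^k_t$ be the set of $i\in\mathcal J_k$ for which $t$ is a mark. A *window* of scale $i$ is an integer interval $I=[s,s')$ between consecutive marks of that scale. Each window of stage $k$ is partitioned by the windows of each smaller scale of that stage.

A window $I$ of scale $i\in\mathcal J_k$ is *active* if both of the following hold:

- $\varepsilon_kW_i\le|I|\le W_i/\varepsilon_k$.
- For $l=k,k+1$, every subinterval $\Gamma\subset I$ with $|\Gamma|\ge2^i/8$ contains between $(1-\varepsilon_k)p_l|\Gamma|$ and $(1+\varepsilon_k)p_l|\Gamma|$ $l$-points.

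The number $N_I$ of $k$-points in an active window satisfies

$$2^{i-1}\omega(2^i)\le N_I\le2p_kW_i/\varepsilon_k. \tag{4}$$

In increasing order of $i\in\mathcal J_k$, each active window *claims* its leftmost $\lfloor\pi_iN_I\rfloor$ unclaimed $k$-points. There are enough of them by (3).

The *pattern* of $I$ is the word $(\Lambda^k_t,E^k_t,E^{k+1}_t)_{t\in I}$, read from the left endpoint. Together with the scale, it determines the activity and the claims of $I$ and of its subwindows.

**Symbols.** Each $k$-point $t$ receives a uniform *key* $\xi^k_t\in\mathbb F_2^{a_k}$ and a uniform vector $\eta^k_t\in\mathbb F_2^{b_k}$, all independent. Put $X^k_t=*$ if $t$ is not a $k$-point, and $X^k_t=\eta^k_t$ if it is an unclaimed one. If $t$ is claimed by a window $I$ of scale $i$, put

$$X^k_t=L_{I,t}\,\xi^k_I+g_i\big(\text{pattern of }I,\ X^{k+1}_I,\ t-\min I\big). \tag{5}$$

Here $\xi^k_I$ lists the keys in $I$. The binary matrix $L_{I,t}$ has $b_k$ rows and depends only on the scale, the pattern and $t-\min I$. The function $g_i$ takes values in $\mathbb F_2^{b_k}$. Both are deterministic and are chosen below.

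**Lifetimes.** A $1$-point $t$ is *stored* if $[t,t+r)$ contains no other $1$-point and at least $m$ sites $s$ with $A_s=1$. These sites are its *share sites*.

Start with independent uniform $x_s\in\mathbb F_2^{b_1}$. For each stored point $t$, change $x_s$ at its last share site so that the sum over its share sites equals $X^1_t$. Since $m\ge2$, each $x_s$ is still uniform given $\mathcal E$.

Call $(A_s,E^1_s,A_sx_s)$ the *label* of $s$. Partition $(0,\infty)$ into intervals, one for each label, whose $F$-masses are the probabilities of the labels. Place the intervals with $A_s=1$ in $(t_*,\infty)$. Draw $T_s$ from $F$ conditioned on the interval of its label, independently over $s$. Then $T_s$ has distribution function $F$ and determines the label.

**Passage to the limit.** The *system truncated at $K$* uses $X^k_t=\eta^k_t$ at all $k$-points for $k\ge K$, and the rules above for $k<K$. It is stationary. Apart from $V_t$, which we replace by the $\Lambda_t^k$, and $T_t$, every variable is finite-valued. We take a subsequential limit in law of the finite-valued variables as $K\to\infty$, and draw $T$ from the labels as before.

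This is the *limit system*. Each defining equation involves finitely many variables, so it still holds in the limit. The law of the environment is unchanged.

Regard the rows of the matrices $L_{I,t}$ as linear forms in the keys. An active window $I$ of stage $k$ is *hidden* from a set $U$ of $k$-points if the rows of the points of $U$ claimed by $I$ are linearly independent modulo the rows of the points of $U\cap I$ claimed at smaller scales. This property passes to subsets of $U$.

**Lemma 2.2.** *The sets $\mathcal J_k$ and the matrices can be chosen so that (3) holds and, for every $k$:*

*(a) $2^{\min\mathcal J_k}/4>1+r+\sum_{l<k}\max_{i\in\mathcal J_l}W_i/\varepsilon_l$, and $\Lambda_0^k$ has entropy at most $p_ka_k$ bits;*

*(b) the probability that $0$ is an unclaimed $k$-point is at most $4\varepsilon_kp_k$;*

*(c) an active window $I$ of scale $i\in\mathcal J_k$ is hidden from $U$ whenever $|U\cap I|\le N_I/(2B_k)$, and also whenever $I$ contains $2^i/8$ consecutive sites outside $U$.*

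We fix such a choice.

**Lemma 2.3.** *For any functions $g_i$, the limit system satisfies (1) for all $n\ge2r+2$.*

**Lemma 2.4.** *The functions $g_i$ can be chosen so that, in every stationary coupling of two copies of the limit system, the numbers*

$$\sigma_k=p_k^{-1}\,\mathbb P\big(X^k_0=X'^k_0\ne *\big)$$

*satisfy $\sigma_{k+1}\ge\sigma_k-17\varepsilon_k$ for all $k$.*

## 3. Proofs

### 3.1. Proof of Lemma 2.1

For a cell $q\subset(0,\tau)$, put $w_q(O_t)=\delta_t\mathbf 1_q(Y_t)/\bar G(Y_t)$. For $q=[\tau,\infty)$, put $w_q(O_t)=\mathbf 1_{\{Y_t\ge\tau\}}/c$. These are the usual inverse censoring weights. They are nonnegative and $\sum_qw_q\le1/c$.

The $O_t$ are independent given $T$. Hence, for finite $D$,

$$\mathbb E\Big[\prod_{t\in D}w_{q_t}(O_t)\,\Big|\,T\Big]=\prod_{t\in D}\mathbf 1_{q_t}(T_t). \tag{6}$$

Take $D=D_-\cup D_+$. Let $\nu$ be the joint law of $(O_{D_-},O_{D_+})$ minus the product of their laws. Then

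$$2\beta(Q_{D_-},Q_{D_+})=\sum_{(q_t)}\Big|\int\prod_{t\in D}w_{q_t}\,d\nu\Big|\le c^{-|D|}\int d|\nu|\le2c^{-|D|}\beta_O(n).\qquad\square$$

### 3.2. Proof of Lemma 2.2

We treat the stages in increasing order, and drop the index $k$ from $\varepsilon,p,a,b,B$.

By Cauchy condensation, $\sum_i1/\omega(2^i)=\infty$. The indices with $\omega(2^i)>2^i$ contribute a finite amount. For fixed $k$, the number $\pi_i$ is at most $\varepsilon$ and at least a constant multiple of $1/\omega(2^i)$. So (3) can be met with $\min\mathcal J_k$ as large as we wish. This is the only use of the divergence of the series.

Part (a) holds for large $\min\mathcal J_k$, since $W_i\ge2^i$. We will also use $W_i\le2\cdot4^i/(p\varepsilon)$.

*Part (b).* Let $I$ be the window of scale $i$ containing $0$. As $i\to\infty$, the ratio $|I|/W_i$ converges in law to a sum of two independent standard exponential variables. That sum lies outside $[\varepsilon,1/\varepsilon]$ with probability less than $\varepsilon/2$.

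Apply Hoeffding's inequality to all subintervals of $[-W_i/\varepsilon,W_i/\varepsilon]$ of length at least $2^i/8$. A union bound shows that they all have the required numbers of points with probability tending to $1$. So $I$ is active with probability at least $1-\varepsilon$ for large $i$.

For active windows, $\pi_i|I|\ge\varepsilon^22^i/(256B)\to\infty$. By stationarity, the probability that $0$ is claimed at a large scale $i$ is therefore

$$\mathbb E\Big[\mathbf 1_{\{I\text{ active}\}}\frac{\lfloor\pi_iN_I\rfloor}{|I|}\Big]\ge(1-\varepsilon)(1-2\varepsilon)\pi_ip .$$

Summing over $i$ and using (3) gives (b).

*Part (c).* We use induction on the scale. Fix an active pattern of scale $i$, and choose all its rows independently and uniformly. In $\mathbb F_2^d$, the probability that $d_1$ uniform vectors are dependent modulo a fixed subspace of dimension at most $d_2$ is at most $2^{d_1+d_2-d}$.

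If $|U\cap I|\le N_I/(2B)$, at most $aN_I/2$ rows are involved, and $d=aN_I$. There are at most $2^{N_I}$ such sets. The total probability of failure is at most $2^{N_I-aN_I/2}\le1/4$.

Next let $\Gamma\subset I$ be an interval of length $2^i/8$, and let $U$ consist of all $k$-points of $I\setminus\Gamma$. It suffices to prove independence after restricting the forms to the keys in $\Gamma$. This leaves $d\ge ap2^i/16$ coordinates.

A window contributes a nonzero restricted row only if it meets both $\Gamma$ and its complement. There are at most two such windows at each scale $j\le i$. By (3) and (4), each has at most $ap2^j/128$ rows. Hence at most $ap2^i/32$ rows are involved. The probability of failure for some $\Gamma$ is at most

$$(W_i/\varepsilon)\,2^{-ap2^i/32},$$

which is at most $1/4$ for large $i$. A suitable choice thus exists for every pattern. $\square$

### 3.3. Proof of Lemma 2.3

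Fix finite sets $D_-\subset(-\infty,-\lceil n/2\rceil]$ and $D_+\subset[\lfloor n/2\rfloor,\infty)$, and put $D=D_-\cup D_+$. The law of $O_D$ depends continuously, in total variation, on the law of the labels on $D$. It therefore suffices to bound $\beta(O_{D_-},O_{D_+})$ in each truncated system.

Let $U_1$ be the set of stored points all of whose share sites $s$ lie in $D$ and satisfy $C_s>t_*$. Call an active window $I$ of stage $k$ *heavy* if $|U_k\cap I|>N_I/(2B_k)$. Let $U_{k+1}$ be the set of $(k+1)$-points lying in heavy windows of stage $k$. These sets are functions of $(\mathcal E,C)$.

*Step 1: heavy windows are rare.* We claim that, for every finite set $S$ of $k$-points,

$$\mathbb P(S\subset U_k\mid\mathcal E)\le\rho_k^{|S|}. \tag{7}$$

For $k=1$ this holds because stored points have disjoint sets of at least $m$ share sites.

Assume (7) at stage $k$. For any family of disjoint active windows,

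$$\mathbb P(\text{all are heavy}\mid\mathcal E)\le\prod_I2^{N_I}\rho_k^{N_I/(2B_k)}\le\prod_Ie^{-3N_I}. \tag{8}$$

If $S\subset U_{k+1}$, then $S$ is covered by disjoint heavy windows, each meeting $S$. Activity gives $\sum_IN_I\ge|S|p_k/(2p_{k+1})$ for such a cover. We use this on two of the three factors $e^{-N_I}$ in (8), and sum over covers. This gives

$$\mathbb P(S\subset U_{k+1}\mid\mathcal E)\le e^{-|S|p_k/p_{k+1}}\prod_{t\in S}\Big(1+\sum_{I\ni t}e^{-N_I}\Big),$$

where $I$ runs over active windows of stage $k$. Each inner sum is at most $1$ by (4). Now (2) yields (7) at stage $k+1$.

*Step 2: switching off windows.* To *switch off* a window is to replace the symbols of the points it claims by the vectors $\eta^k_t$. We use the following observation.

> Suppose that $I$ is hidden from $U_k$, and that all active windows of stage $k$ and larger scale containing $I$ are switched off. Then switching off $I$ does not change the law of $X^k_{U_k}$ given $(\mathcal E,C,X^{k+1})$.

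Indeed, the symbols still given by (5) are affine functions of uniform keys. Apart from the rows of $I$, their rows either belong to subwindows of $I$ or involve no key in $I$. The rows of $I$ at points of $U_k$ are thus independent modulo all other rows at points of $U_k$. So the corresponding symbols are uniform and independent of the others.

In decreasing order of scale, we may therefore switch off every active window of stage $k$ that is not contained in a heavy one. Lemma 2.2(c) shows that these windows are hidden. It follows that the conditional law of $X^k_{U_k}$ depends on $X^{k+1}$ only through $X^{k+1}_{U_{k+1}}$.

If $A_s=1$ and $C_s\le t_*$, then $O_s=(C_s,0)$ whatever $x_s$ is. Moreover, any proper subfamily of the shares of a stored point is uniform. So the law of $O_D$ given $(\mathcal E,C,X^1)$ depends on $X^1$ only through $X^1_{U_1}$. By induction,

$$\text{the law of }O_D\text{ given }(\mathcal E,C,X^k)\text{ depends on }X^k\text{ only through }X^k_{U_k}. \tag{9}$$

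*Step 3: cutting at the origin.* Call a window *central* if it contains $0$. Let $\tilde O$ be the observations obtained when all active central windows are switched off.

A noncentral window $[s,s')$ has $s'\le0$ or $s\ge1$. Its existence, activity and claims are determined by variables on its own side of the origin. The passage from $X^1$ to the lifetimes has range $r$. Hence $\tilde O_{D_-}$ and $\tilde O_{D_+}$ are independent.

Let $\Omega_0$ be the event that, for every $k<K$, every active central window of stage $k$ is hidden from $U_k$. On $\Omega_0$, switch off these windows one at a time, by decreasing stage and, within a stage, by decreasing scale. By the observation above and (9), no step changes the law of $O_D$ given $(\mathcal E,C)$.

The law of $O_D$ is therefore within $\mathbb P(\Omega_0^c)$ of a product measure. Each of its two marginals is equally close to the corresponding factor, so

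$$\beta(O_{D_-},O_{D_+})\le3\,\mathbb P(\Omega_0^c).$$

*Step 4: the probability of $\Omega_0^c$.* Let $I$ be an active central window of scale $i\in\mathcal J_k$.

Suppose first that $2^i\le n$. Points of $U_1$ lie within distance $r$ of $D$. Points of $U_{l+1}$ lie within distance $\max_{j\in\mathcal J_l}W_j/\varepsilon_l$ of $U_l$. By Lemma 2.2(a), $U_k$ misses $[-n/4,n/4]$. So either $I$ misses $U_k$, or it contains $2^i/8$ consecutive sites outside $U_k$. In both cases $I$ is hidden.

If $2^i>n$, then $I$ is hidden unless it is heavy. By (8) and (4),

$$\mathbb P(\Omega_0^c)\le\sum_{i:\,2^i>n}e^{-2^i\omega(2^i)}\le e^{-n\omega(n)}\sum_{j\ge1}e^{-j}\le e^{-n\omega(n)}.\qquad\square$$

### 3.4. Proof of Lemma 2.4

Fix $k$ and drop it from $\varepsilon,p,a,b$. The claimed symbols of stage $k$ are functions of the sequence

$$Z_t=(\Lambda^k_t,E^k_t,\xi^k_t,X^{k+1}_t),$$

where the key is blank if $E^k_t=0$. Let $\mu$ be the law that $Z_t$ would have if the symbols of stage $k+1$ were independent and uniform.

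The value $\mu(Z_t)$ depends only on the environment. A $\{0,1\}$-valued variable of mean $2^{-a}$ has entropy at most $2a2^{-a}$ bits. By (2) and Lemma 2.2(a), the limit system therefore satisfies

$$\mathbb E[-\log_2\mu(Z_0)]\le pa+2pa+pa+p_{k+1}(2a_{k+1}+b_{k+1})\le5pa. \tag{10}$$

*Step 1: tests.* For $i\in\mathcal J_k$ put $S_i=W_i/\varepsilon^2$. The *blocks* of scale $i$ are the intervals $[lS_i,(l+1)S_i)$, $l\in\mathbb Z$. They are nested, since the $S_i$ are increasing powers of $2$.

Consider two possible sequences $z,z'$. A site $t$ is a *test of scale $i$* if the following hold:

- It is claimed in both sequences, and the larger of the two scales is $i$.
- Both claiming windows, together with their right endpoints, lie in one block of scale $i$.
- The two uses of (5) have different scales or different arguments of $g_i$.

The test is *passed* if the two symbols are equal. The tests of scale $i$ in a block depend only on $z,z'$ in that block. Their outcomes also depend on the $g_j$ with $j\le i$, but on nothing else.

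Put $R=4\varepsilon^{-3}$ and $\lambda=b/R=a/(4\varepsilon^2)$. On a given interval, let $\Delta_i$ be $\lambda$ times the number of passed tests of scale $i$, minus the number of all tests of scale $i$.

*Step 2: choice of $g_i$.* Fix $z,z'$ on one block of scale $i$, and fix the $g_j$ with $j<i$. Let all values of $g_i$ be independent and uniform. Each test of scale $i$ is then passed with probability $2^{-b}$.

Each sequence has at most $\varepsilon^{-3}$ active windows of scale $i$ in the block. A given argument of $g_i$ occurs at most once in each window. So a test shares an argument with fewer than $R$ other tests. By greedy colouring, the tests split into $R$ classes within which no argument is shared.

Within a class the outcomes are independent. If class $h$ has $n_h$ tests, of which $P_h$ are passed, Hölder's inequality gives

$$\mathbb E_{g_i}2^{\lambda\sum_hP_h}\le\prod_{h=1}^R\big(\mathbb E_{g_i}2^{bP_h}\big)^{1/R}\le2^{\sum_hn_h}.$$

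Thus $\mathbb E_{g_i}2^{\Delta_i}\le1$.

Now let $z,z'$ be independent i.i.d. sequences of law $\mu$ on $[0,S_i)$, and put

$$\mathcal Z_i=\mathbb E_{z,z'}\,2^{\sum_{j\in\mathcal J_k,\ j\le i}\Delta_j}.$$

Let $i^-$ be the preceding scale. The blocks of scale $i^-$ are independent, so the average of $\mathcal Z_i$ over $g_i$ is at most $\mathcal Z_{i^-}^{S_i/S_{i^-}}$. For the first scale, the average is at most $1$. By induction we can fix the $g_i$ so that $\mathcal Z_i\le1$ for every $i\in\mathcal J_k$.

Let $S$ be the largest of the $S_i$. Each term of the sum defining the last $\mathcal Z_i$ is at most $1$. Hence *every* pair $z,z'$ on $[0,S)$ satisfies

$$\lambda\,\#\{\text{passed tests}\}\le\#\{\text{tests}\}-\sum_{t=0}^{S-1}\big(\log_2\mu(z_t)+\log_2\mu(z'_t)\big).$$

Every test is a $k$-point of $z$. By (10), in any coupling of two copies of the limit system,

$$\mathbb E\,\#\{\text{passed tests in }[0,S)\}\le\frac{S(p+10pa)}{\lambda}\le44\varepsilon^2Sp\le\varepsilon Sp. \tag{11}$$

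*Step 3: counting agreements.* Take a stationary coupling. The expected number of sites $t\in[0,S)$ with $X^k_t=X'^k_t\ne*$ is $Sp\sigma_k$. We discard three kinds of sites.

1. Sites that are unclaimed in one of the two copies. By Lemma 2.2(b), their expected number is at most $8\varepsilon Sp$.
2. Sites claimed in one of the copies at some scale $i$, and lying within distance $W_i/\varepsilon$ of $S_i\mathbb Z$. A proportion at most $3\varepsilon$ of all sites is this close to $S_i\mathbb Z$. By stationarity, summing over $i$ and both copies gives at most $6\varepsilon Sp$.
3. Passed tests. By (11), these contribute at most $\varepsilon Sp$.

At each remaining site, the two uses of (5) have the same scale and the same argument. The two claiming windows are then the same interval, and $X^{k+1}=X'^{k+1}$ on it.

Call an active window of the first copy *matched* if $X^{k+1}=X'^{k+1}$ on it. We have shown that the $k$-points in matched windows have intensity at least $p(\sigma_k-15\varepsilon)$.

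The maximal matched windows are disjoint and have bounded length. By activity, each contains at least $(1-2\varepsilon)p_{k+1}/p$ times as many $(k+1)$-points as $k$-points. Therefore

$$\sigma_{k+1}\ge(1-2\varepsilon)(\sigma_k-15\varepsilon)\ge\sigma_k-17\varepsilon.\qquad\square$$

### 3.5. Proof of Theorem 2.1

*Part (i).* Let $Q$ be as in Lemma 2.1, with block laws $\mu_N$. That lemma shows that $Q$ is mixing in the ergodic sense, hence ergodic. Apply it to $D_-=[1-N,0]$ and $D_+=[n,N]$, and couple the sites in between arbitrarily. For $n\le N$ we obtain

$$d(N):=\bar d(\mu_{2N},\mu_N\otimes\mu_N)\le\frac n{2N}+c^{-2N}\beta_O(n).$$

Put $\kappa=1+2\log(1/c)$ and $n=\lceil\sqrt N+\kappa N/\omega(\sqrt N)\rceil$. Convergence of the series gives $\omega\to\infty$, so $n\le N$ for large $N$. Also $n\omega(n)\ge\kappa N$. Hence

$$d(N)=O\big(N^{-1/2}+1/\omega(\sqrt N)\big).$$

By the triangle inequality for $\bar d$,

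$$\sup_l\bar d\big(\mu_{2^lN},\mu_N^{\otimes2^l}\big)\le\sum_{j\ge0}d(2^jN)=O\Big(N^{-1/2}+\int_{\sqrt{N/2}}^\infty\frac{dx}{x\omega(x)}\Big)\to0 .$$

So $Q$ is Bernoulli by Proposition 2.1(b). Since $T_0<\tau_F$ almost surely, an increasing sequence of such partitions generates $\sigma(T_0)$. Proposition 2.1(a) completes the proof.

*Part (ii).* Take the limit system with the choices made in Lemmas 2.2 and 2.4. Its lifetimes satisfy M₁, and (1) holds by Lemma 2.3.

Suppose that $T$ is Bernoulli. We may take the underlying i.i.d. sequence $\zeta$ to be standard Gaussian. Let $T'$ be the same function of the sequence $\zeta'$ of Proposition 2.1(d).

Given $(\zeta,\zeta')$, draw two copies of the whole limit system independently, from its conditional laws given the lifetimes $T$ and $T'$ respectively. This is a stationary coupling.

A $1$-point is stored with probability at least $1-rp_1-1/8\ge3/4$. The labels on $[0,r)$ determine whether $0$ is stored and, if so, its symbol. Thus

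$$p_1\sigma_1\ge\tfrac34p_1-r\,\mathbb P(T_0\text{ and }T'_0\text{ have different labels}).$$

The last probability tends to $0$ as $\theta\to1$, because square integrable functions of $\zeta$ can be approximated by bounded continuous functions of finitely many coordinates. Fix $\theta<1$ with $\sigma_1\ge1/2$. Lemma 2.4 gives

$$\sigma_k\ge\tfrac12-17\cdot2^{-10}>\tfrac14\quad\text{for every }k. \tag{12}$$

On the other hand, let $u_k(\zeta)=\mathbb P(E^k_0=1\mid T)$. It takes values in $[0,1]$ and has mean $p_k$. By Proposition 2.1(d),

$$p_k\sigma_k\le\mathbb E[u_k(\zeta)u_k(\zeta')]\le p_k^{2/(1+\theta)} .$$

So $\sigma_k\le p_k^{(1-\theta)/(1+\theta)}\to0$, which contradicts (12).

*Part (iii).* Let $\Pi$ be a bounded variable that is measurable with respect to a zero entropy factor of $T$. By Proposition 2.1(a) and (c), it is independent of $O$. By (6),

$$\mathbb E\Big[\Pi\prod_{t\in D}\mathbf 1_{q_t}(T_t)\Big]=\mathbb E\Big[\Pi\prod_{t\in D}w_{q_t}(O_t)\Big]=\mathbb E\Pi\ \mathbb E\prod_{t\in D}\mathbf 1_{q_t}(T_t).$$

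Refining the partition shows that $\Pi$ is independent of $T$. Being a function of $T$, it is constant. $\square$
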